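# Consistency and Exact Minimax Rates of Unconstrained Marginal Likelihood Estimation in Mixture of Autoregressions Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mixture of autoregressions (MoAR) models are used to cluster large collections of spatially dependent time-series. Nguyen et al. (2016) proved that the marginal likelihood equations have a consistent root when the number of components is known. Here the global maximizer is studied, with no constraint on the variances, the coefficients, or the number of components. For series of length $m$ and autoregressions of order $p$, the maximizer is shown to exist exactly when $m\ge 2p+2$. It is then strongly consistent for ergodic data. A finite-sample risk bound is obtained in terms of an effective sample size $N$. For regular initial values and densities under a Gaussian envelope, the squared Hellinger risk is at most of order $N^{-(m-2p-1)/(m-p)}$, with no logarithmic factor. This rate is proved to be minimax. For independent series with fixed regular initial values, it is also the exact rate of the unconstrained estimator at every finite mixture.

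**Short Title:** Unconstrained Estimation of MoAR Models

# 1 Introduction

Imaging experiments in biology and medicine often record one time-series per pixel, and neighboring pixels are dependent. A joint model for all of the pixels is rarely available. Nguyen et al. (2016) therefore cluster the series by fitting a mixture of autoregressions (MoAR) model through maximum marginal likelihood (MMaL), which treats the pixels as though they were independent.

The justification for the method is their Theorem 2. It assumes that the number of components is correct, that the sample is ergodic or strongly mixing, and that the true parameter is a strict local maximizer of the expected log-density. It concludes that some root of the likelihood equations is consistent in probability. The theorem does not identify the root, gives no rate, and does not cover fits with too many components. The natural estimator is the global maximizer. The obstacle to its analysis is that a component with a very small variance can concentrate around a single series.

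The closest results for related models remove this obstacle by assumption. In Song et al. (2026), the nonparametric maximum likelihood estimator is proved consistent for independent short series with heterogeneous dynamics, when the covariance parameters lie in a compact set. In Ho (2026), nearly parametric rates are obtained for repeated normal measurements, when the true and fitted variances share a positive lower bound; see also Ghosal and van der Vaart (2001). In Hao and Kasahara (2026), the likelihood ratio of a panel mixture is shown to diverge when the variances are unrestricted, and constraints in the style of Hathaway (1985) are then imposed. For dependent data, Han and Zhang (2026) and Chen et al. (2026) obtain rates for marginal likelihood estimators of location mixtures, in which components cannot collapse.

Unlike these works, we estimate the variances without any restriction. We first replace the consistent root by the global maximizer, for any sufficiently large number of components (Theorem 1). Our main result is a finite-sample bound on the error of this maximizer (Theorem 2). The bound is minimax up to a constant over a whole scale of classes (Theorem 3), and it is attained even at finite mixtures (Theorem 4). To our knowledge, these rates are new even for independent data and $p=0$, which is the normal mean–variance mixture with $m$ repeated measurements.

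Several of our tools are borrowed. The consistency proof follows Kiefer and Wolfowitz (1956) and Pfanzagl (1988). Bounding likelihood ratios through finite sets of upper functions follows Wong and Shen (1995) and Zhang (2009), and Taylor approximation of normal kernels follows Ghosal and van der Vaart (2001). An effective sample size for marginal likelihood appears in Han and Zhang (2026). The new step is a multiscale construction of upper functions that covers arbitrarily narrow components without a logarithmic loss.

In Section 2, we define the estimator and establish its existence and consistency. In Section 3, we present the upper and lower bounds. Section 4 concludes, and the longer proofs are collected in the Appendices.

# 2 Mixture of Autoregressions Models

Fix integers $m>p\ge0$, and put

$$T=m-p,\qquad d=p+1,\qquad \nu=T-d=m-2p-1.$$

Write a series as $y=(x,z)\in\mathbb R^p\times\mathbb R^T$, where $x$ holds the initial values. Let $X=X(y)$ be the $T\times d$ matrix with rows $(1,y_{t-1},\dots,y_{t-p})$, for $t=p+1,\dots,m$. Let $W=(z,X)$, let $\|W\|$ be its operator norm, and define

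$$\lambda=\lambda(y)=\min_{\|u\|=1}\|Wu\|.$$

Thus $\lambda$ is small when the series nearly satisfies a linear recursion.

We code the autoregression with coefficients $\beta\in\mathbb R^d$ and variance $\sigma^2$ by $a=(1,-\beta)/\sigma$. This vector ranges over $\mathcal A=\{(a_0,\dots,a_d):a_0>0\}$. The density of $z$ given $x$ is

$$k_a(y)=(2\pi)^{-T/2}a_0^{T}\exp\left(-\|Wa\|^2/2\right).\tag{1}$$

A superscript $T$ is always a power; transposition is written $\top$.

The initial values have a law $Q$ that is common to all components and need not be known. A point mass gives the non-stochastic initial values of Nguyen et al. (2016). Let $\mu$ be the product of $Q$ and Lebesgue measure on $\mathbb R^T$.

Let $\mathcal G_g$ be the set of probability measures on $\mathcal A$ with at most $g$ support points, and let $\mathcal G_\infty$ contain all probability measures on $\mathcal A$. Each $G\in\mathcal G_\infty$ defines a law $P_G$ with $\mu$-density $f_G=\int k_a\,dG(a)$. For finite $g$, this is the MoAR$(g,p)$ model, whose weights, coefficients, and variances form the usual parameter vector $\theta$.

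The true mixing measure, density, and law are denoted by $G_0$, $f_0$, and $P_0$. We write $P_0v=\int v\,dP_0$, and we measure error by

$$h^2(f)=\int\left(\sqrt f-\sqrt{f_0}\right)^2d\mu,\qquad h^2(G)=h^2(f_G).$$

The letters $c$ and $C$ denote positive constants that may change between appearances.

By (1), and since $\|W\|\ge\max\{1,\|z\|\}$,

$$k_a\le C\|a\|^Te^{-\|a\|^2\lambda^2/2}\le C\lambda^{-T},\qquad \int\|W\|^{-T-1}d\mu\le C.\tag{2}$$

If $z_\beta$ is the noiseless path generated from $x$ by $\beta$, then

$$z-X\beta=A_\beta(z-z_\beta),\tag{3}$$

where $A_\beta$ is lower triangular with unit diagonal and depends only on $\beta$. Hence, under $k_a$ and given $x$, the vector $z$ is normal with mean $z_\beta$ and covariance $\sigma^2(A_\beta^\top A_\beta)^{-1}$.

## 2.1 Maximum Marginal Likelihood Estimation

Given series $Y_1,\dots,Y_n$, the log-marginal likelihood is

$$\ell_n(G)=\sum_{s=1}^n\log f_G(Y_s).\tag{4}$$

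An MMaL estimator $\hat G_{n,g}$ is any global maximizer of (4) over $\mathcal G_g$, where $1\le g\le\infty$.

**Proposition 1.** *Let each $Y_s$ have a $\mu$-density. If $m\le2p+1$ and $g\ge2$, then $\ell_n$ is almost surely unbounded on $\mathcal G_g$. If $m\ge2p+2$, then almost surely $\hat G_{n,g}$ exists for every $g$.*

*Proof.* Put $\Delta_i=y_{i+1}-y_i$. Let $D_l$ be the determinant with rows $(1,y_i,\dots,y_{i+l-1})$, for $i=1,\dots,l+1$, so that $D_0=1$. Subtracting consecutive rows gives $D_l=\det(\Delta_{i+j-1})_{i,j\le l}$. As a polynomial in $\Delta_l$, this has degree $l$ and leading coefficient $\pm1$.

Up to sign, $D_p$ is the minor formed by the first $d$ rows of $X$, and $D_{p+1}$ is the minor formed by the first $d+1$ rows of $W$. Shorter series simply have fewer of these rows. Thus, for every $x$ and almost every $z$, the matrix $X$ has rank $\min\{T,d\}$, and $\lambda>0$ if $T>d$.

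If $T\le d$, some $\beta$ fits $Y_1$ exactly. Give weight $1/2$ to $(\beta,\sigma)$ and weight $1/2$ to a fixed component, and let $\sigma\to0$.

If $T>d$, let $\bar{\mathcal G}_g$ be defined like $\mathcal G_g$, but with total mass at most one. It is compact and metrizable in the vague topology. When $\lambda(y)>0$, the function $a\mapsto k_a(y)$ is continuous and vanishes as $a_0\to0$ or $\|a\|\to\infty$. Hence $G\mapsto f_G(y)$ is continuous, and $\prod_sf_G(Y_s)$ has a positive maximum on $\bar{\mathcal G}_g$. A maximizer has mass one, since otherwise normalization would increase the product. □

## 2.2 Consistency

From now on we assume that $m\ge2p+2$.

**Theorem 1.** *Let $G_0$ have $g_0<\infty$ support points, and let $\int\log(1+\|x\|)\,dQ<\infty$. If $Y_1,Y_2,\dots$ is stationary and ergodic with marginal law $P_0$, then the following hold almost surely.*

*(a) $\sup\{h^2(G):G\in\mathcal G_\infty,\ \ell_n(G)\ge\ell_n(G_0)\}\to0$.*

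*(b) For $g_0\le g<\infty$, $\hat G_{n,g}\to G_0$ weakly. For $g=g_0$, the parameter vector $\hat\theta_n$ of $\hat G_{n,g}$ converges to the true vector $\theta_0$, after relabeling.*

*If the sequence is instead strongly mixing with common marginal law $P_0$, the conclusions hold in probability.*

The proof is in Appendix I. In (b), $\hat\theta_n$ is eventually an interior maximizer, and hence a root of the likelihood equations. For $m\ge2p+2$, Theorem 1 therefore contains Theorem 2 of Nguyen et al. (2016), without the assumption of a strict local maximum. Part (a) also covers any data-dependent choice of $g\ge g_0$.

# 3 Rates of Convergence

A rate requires control of two things: the dependence between the series, and the probability that a series is nearly deterministic. In this section, $G_0$ need not have finite support.

## 3.1 Spatial Dependence

**Definition 1.** The sample has *dependence index* $\kappa\in[1,n]$ if, for every measurable $v\ge0$,

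$$\mathbb E\prod_{s=1}^nv(Y_s)^{1/\kappa}\le(P_0v)^{n/\kappa}.\tag{5}$$

We call $N=n/\kappa$ the effective sample size.

The following inequality is from Chen et al. (2015, Thm. 1).

**Fact 1.** *Let $\xi_1,\dots,\xi_n$ be jointly normal vectors, each of which is standard normal. If their joint covariance matrix has largest eigenvalue $\kappa$, then $\mathbb E\prod_sv_s(\xi_s)\le\prod_s[\mathbb Ev_s(\xi_s)^\kappa]^{1/\kappa}$ for all measurable $v_s\ge0$.*

**Proposition 2.** *Suppose that the average of the laws of $Y_1,\dots,Y_n$ is $P_0$. Then (5) holds in either of the following cases.*

*(a) The sample can be split into $\kappa$ groups, each consisting of mutually independent series.*

*(b) Each $Y_s$ is a measurable function of $\xi_s$, with $\xi_s$ and $\kappa$ as in Fact 1. The function may depend on $s$.*

*Proof.* The left side of (5) is at most $\prod_s[\mathbb Ev(Y_s)]^{1/\kappa}$, by Hölder's inequality across the groups in (a), and by Fact 1 in (b). The arithmetic–geometric mean inequality completes the proof. □

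Case (a) covers independence and finite-range dependence on a lattice. Case (b) covers an arbitrary fixed map of cluster labels with spatially correlated normal innovations, including long-range correlation. Neither case requires stationarity.

## 3.2 Nearly Deterministic Series

**Definition 2.** For $0<\alpha<q$ and $K>0$, the class $\mathcal P(\alpha,q,K)$ consists of the pairs $(Q,G_0)$ for which

$$P_0\left[\|W\|^q\,\mathbb I(\lambda\le\delta)\right]\le K\delta^\alpha\quad\text{for all }\delta>0.\tag{6}$$

Condition (6) permits arbitrarily small true variances. Since $\lambda\le\sqrt T$, it implies that $P_0\|W\|^q\le KT^{\alpha/2}$.

Call an initial vector $x$ *regular* if, for $r=1,\dots,p-1$, the $r\times(p-r)$ matrix $(\Delta_{i+j-1})$ has full rank. Every $x$ is regular when $p\le1$, and for $p=2$ the condition is $y_1\ne y_2$. Almost every $x$ is regular, because the leading square minors are nonzero polynomials.

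**Proposition 3.** *Let $G_0$ have compact support in $\mathcal A$, as every finite mixture does. In each of the following cases, (6) holds for every $q>\alpha$ and some $K$.*

*(a) $\alpha=\nu$, and $Q$ either is a point mass at a regular vector or has a Lebesgue density bounded by $Ce^{-c\|x\|^2}$.*

*(b) $\alpha=\nu-p>0$, and $Q$ is any point mass.*

The proof is in Appendix II. For a point mass $Q$, the only property of $G_0$ that it uses is the Gaussian envelope $f_0\le Ce^{-c\|z\|^2}$.

## 3.3 Statistical Inference

We now state the main result. Probabilities are outer probabilities where necessary. Put

$$r_N(g)=\min\left\{N^{-\alpha/(\alpha+p+1)},\ \frac{g\log(eN)}N\right\}.\tag{7}$$

**Theorem 2.** *Let $(Q,G_0)\in\mathcal P(\alpha,q,K)$, and let the sample have dependence index $\kappa$. There are constants $c$ and $C$, depending only on $(m,p,\alpha,q,K)$, such that for all $n$, all $1\le g\le\infty$, and all $H\ge Cr_N(g)$,*

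$$\mathbb P\left[\exists\,G\in\mathcal G_g:\ h^2(G)>H,\ \ \ell_n(G)-\ell_n(G_0)\ge-\frac{nh^2(G)}{64}\right]\le Ce^{-cNH}.\tag{8}$$

*In particular, if $G_0\in\mathcal G_g$, then $\mathbb Eh^2(\hat G_{n,g})\le Cr_N(g)$.*

The proof is in Appendix III. With $g=\infty$, inequality (8) controls all fits whose marginal likelihood is at least that of $G_0$, however they were selected. In the setting of Proposition 3(a), every such fit $\hat G$ satisfies

$$\mathbb Eh^2(\hat G)\le C\left(\frac\kappa n\right)^{(m-2p-1)/(m-p)}.$$

When $g$ is correct, Theorem 2 places the global maximizer near $\theta_0$. The classical Taylor argument, also given in Appendix III, then yields the following.

**Corollary 1.** *Let $G_0$ have $g_0<\infty$ support points, and let $Q$ be as in Proposition 3(a). If $g=g_0$ and the dependence index is $\kappa_n=o(n)$, then $\hat\theta_n-\theta_0=O_P(\sqrt{\kappa_n/n})$, after relabeling.*

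## 3.4 Lower Bounds

The first term of (7) cannot be improved by any estimator.

**Theorem 3.** *Let $0<\alpha\le\nu$ and $q>\alpha$, and let $Q$ be a point mass at a regular vector. There are $K_0$ and $c>0$ such that, for all $K\ge K_0$ and $1\le\kappa\le n$,*

$$\inf_{\hat f}\sup\mathbb Eh^2(\hat f)\ge cN^{-\alpha/(\alpha+p+1)}.$$

*The infimum is over all density estimators. The supremum is over all $G_0$ with $(Q,G_0)\in\mathcal P(\alpha,q,K)$ and all samples with dependence index $\kappa$.*

Thus $\hat G_{n,\infty}$ is minimax up to a constant for all such $\alpha$ and $\kappa$ at once, although it has no tuning parameter. For $\alpha=\nu$, the densities in the proof share one Gaussian envelope. Without a variance floor, the nearly parametric rate is therefore unattainable even for bounded, light-tailed densities.

The next result shows that $\hat G_{n,\infty}$ converges no faster at a finite mixture than in the worst case.

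**Theorem 4.** *Let $G_0$ have finite support, let $Q$ be a point mass at a regular vector, and let the series be independent with law $P_0$. There are $c$ and $C$ such that, with probability tending to one, every maximizer $\hat G_{n,\infty}$ satisfies*

$$cn^{-(m-2p-1)/(m-p)}\le h^2(\hat G_{n,\infty})\le Cn^{-(m-2p-1)/(m-p)}$$

*and has at least $cn^{(p+1)/(m-p)}/\log n$ support points.*

Theorems 3 and 4 are proved in Appendix IV. The polynomial number of components contrasts with normal location mixtures, where the unconstrained estimator uses only a polylogarithmic number under light tails (Polyanskiy and Wu, 2020; Han et al., 2026).

# 4 Conclusions

Once $m\ge2p+2$, the global MMaL estimator of an MoAR model exists and is consistent without constraints or penalties. Its risk is governed by the series length, the autoregressive order, and the effective sample size. When the number of components is unrestricted, the estimator attains the minimax rate without a logarithmic loss.

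The results have some limits. The rates require (5), which we do not derive from mixing alone. For fixed initial vectors that are not regular, we do not claim that the exponent from Proposition 3(b) is sharp. For $g=\infty$, the conclusions concern the fitted density and not the mixing measure. Finally, we do not show that an iterative algorithm reaches the required value of the marginal likelihood.

# Appendices

## I. Proof of Theorem 1

We first show that $\log^+(\lambda^{-T}/f_0)$ is $P_0$-integrable. By (3) and the assumption on $Q$, we have $P_0\log\|W\|<\infty$.

Condition on $x$, on the true component, and on all coordinates of $(y_{p+1},\Delta_{p+1},\dots,\Delta_{m-1})$ except $\Delta_{p+1}$. Then $\Delta_{p+1}$ is normal, with a positive variance that depends only on the component. Also, $|D_{p+1}|$ is a product of $p+1$ factors $|\Delta_{p+1}-\zeta|$, with $\zeta\in\mathbb C$ fixed. Hence $P_0\log^+(1/|D_{p+1}|)<\infty$. Since $\lambda\ge|D_{p+1}|/\|W\|^d$, we get $P_0\log^+(1/\lambda)<\infty$. Lastly, (2) gives

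$$P_0\log^+\left(\|W\|^{-T-1}/f_0\right)\le\int\|W\|^{-T-1}d\mu<\infty.$$

These bounds together prove the integrability.

For $G\in\bar{\mathcal G}_\infty$, define

$$\psi_G=\log\frac{f_G+f_0}{2f_0},\qquad I(G)=P_0\sqrt{f_G/f_0}.$$

The function $\psi_G$ is continuous in $G$ on $\{\lambda>0\}$. It lies between $-\log2$ and the integrable function $\log^+(C\lambda^{-T}/f_0)$. The functional $I$ is continuous, because its integrands are pointwise continuous in $G$ and bounded in $L^2(P_0)$. For probability measures, $h^2=2-2I$.

Fix $\varepsilon>0$. On the compact set $\mathcal K=\{I\le1-\varepsilon\}$, the strict form of Jensen's inequality gives $P_0\psi_G<0$. By dominated convergence, each point of $\mathcal K$ has a neighborhood $O$ with $P_0\sup_{G\in O}\psi_G<0$. Take a finite subcover, and apply the ergodic theorem to each supremum. Almost surely, for all large $n$ and all $G\in\mathcal K$,

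$$\ell_n(G)-\ell_n(G_0)\le2\sum_s\psi_G(Y_s)<0.$$

This proves (a).

Part (b) follows from the deterministic implication

$$g<\infty,\quad G_j\in\mathcal G_g,\quad h^2(G_j)\to0\quad\Longrightarrow\quad G_j\to G_0\text{ weakly}.\tag{9}$$

To prove (9), let $G\in\bar{\mathcal G}_g$ be a vague limit point. Then $I(G)=1$, so $f_G=f_0$ almost everywhere, by the Cauchy–Schwarz inequality. In particular, $f_G(x,\cdot)=f_0(x,\cdot)$ for some $x$.

Distinct pairs $(\beta,\sigma)$ give distinct normal laws for $z$. Indeed, the one-step conditional laws determine $\sigma$ and $X\beta$, and $X$ has rank $d$ for almost every $z$. Finite mixtures of nonsingular multivariate normal laws determine their mixing measures (Yakowitz and Spragins, 1968). Thus $G=G_0$. Vague convergence of probability measures to a probability measure is weak convergence, and (9) follows. When $g=g_0$, this forces convergence of the individual weights and support points.

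Under strong mixing, averages of a bounded function converge in mean square, by the covariance inequality. Truncation extends this to convergence in probability for every $P_0$-integrable function. This replaces the ergodic theorem in the argument above. □

## II. Proof of Proposition 3

**Lemma 1.** *Let $w$ denote either the whole series $y$, or the vector $z$ with $x$ fixed and regular. For all $q,c>0$, there is a $C$ such that*

$$\int\|W\|^q\,\mathbb I(\lambda\le\delta)\,e^{-c\|w\|^2}dw\le C\delta^\nu\quad\text{for all }\delta>0.\tag{10}$$

*Proof.* Define $F(w,u)=Wu$. Its $i$th entry is $\sum_{j=0}^pb_jy_{p+i-j}+b_*$, where $b_0,\dots,b_p,b_*$ are the coordinates of $u$, reordered.

We claim that the derivative of $F$ has rank $T$ wherever $F=0$ and $u\neq0$. At such a point, some $b_j$ is nonzero; let $j_0$ be the smallest such index. If $w=y$, the derivative in $w$ is in echelon form with pivots $b_{j_0}$, and the claim holds.

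If $w=z$, suppose that the derivative has a left null vector $v\ne0$. The derivative in $z$ has zero rows for $i\le j_0$, and pivots $b_{j_0}$ in the other rows. Hence $v_i=0$ for $i>j_0$. The derivative in $u$ gives $v^\top W=0$. Thus $\sum_iv_i=0$, which forces $j_0\ge2$, and $\sum_iv_iy_{i+l}=0$ for $0\le l\le p$. By summation by parts, the partial sums of $v$ form a nonzero left null vector of

$$(\Delta_{i+l}),\qquad1\le i\le j_0-1,\quad0\le l\le p-j_0.$$

Subtracting consecutive equations of $F=0$ shows that $(b_{p-l})_l$ is a nonzero right null vector of the same matrix. This contradicts regularity and proves the claim.

For $B\ge1$, consider the region $\|w\|\le B$, $1/2\le\|u\|\le2$. Let $\omega(B)$ be the minimum over this region of $\|F\|$ plus the largest absolute $T\times T$ minor of the derivative. The function $\omega$ is positive, nonincreasing, and semialgebraic. A semialgebraic function of one variable grows at most polynomially (Bochnak et al., 1998, Sec. 2.6). Applied to $1/\omega$, this gives $\omega(B)\ge cB^{-C}$.

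The part of the region where $\|F\|\le\delta$ has volume at most $CB^C\delta^T$. This is trivial for $\delta>\omega(B)/2$. For smaller $\delta$, some minor is at least $\omega(B)/2$ in absolute value at every point of that part. For each minor, fix the variables that do not index its columns. Then $F$ is a map from $\mathbb R^T$ to itself of degree at most two, and by Bézout's theorem each value has at most $2^T$ nonsingular preimages. The change-of-variables formula, followed by integration over the fixed variables, gives the bound.

Now suppose that $\|w\|\le B$ and $\lambda\le\delta\le1$. Every $u$ in the region whose direction is within $\delta/B$ of a minimizing direction has $\|Wu\|\le C\delta$. These vectors have volume at least $c(\delta/B)^d$. By Fubini's theorem,

$$\operatorname{vol}\{w:\|w\|\le B,\ \lambda\le\delta\}\le CB^C\delta^{T-d}.$$

This bound is trivial for $\delta>1$. Summing over dyadic values of $B$ gives (10). □

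By (3) and the compactness of the support of $G_0$, the Lebesgue density of $w$ is at most $Ce^{-c\|w\|^2}$ in each case of Proposition 3. Part (a) is then Lemma 1.

For (b), regard $z$ as a series of length $T$. Its matrix $W(z)$ consists of the last $T-p$ rows of $W(x,z)$, so $\lambda(x,z)\ge\lambda(z)$. Apply Lemma 1 to the whole series $z$, absorbing $\|W(x,z)\|^q$ into the Gaussian factor. The resulting exponent is $T-2p-1=\nu-p$. □

## III. Proofs of Theorem 2 and Corollary 1

In the proof of Theorem 2, constants depend only on $(m,p,\alpha,q,K)$, unless a subscript indicates otherwise. Taking $v=1+\mathbb I_E$ in (5) shows that the sample almost surely avoids any $P_0$-null set $E$. We therefore work on $\{\lambda>0\}$.

Choose $b>1$ and $\gamma\in(0,1)$ with $q(1-\gamma)>b\alpha$. Put $R=\|W\|^{T+1}\lambda^{-T}$. Choose $0<\eta<\min\{\gamma,1/2\}$ so small that

$$T\eta/(1-\eta)<\alpha\qquad\text{and}\qquad P_0R^{\eta/(\gamma-\eta)}\le C.$$

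The second requirement can be met by the Cauchy–Schwarz inequality, since (6) bounds $P_0\|W\|^q$ and $P_0\lambda^{-\alpha/2}$.

For nonnegative functions, define

$$\Phi(U)=P_0\left(\frac{U+f_0}{2f_0}\right)^\eta,\qquad J(F)=\int F^\eta f_0^{1-\eta}d\mu.$$

The map $t\mapsto t^\eta$ is subadditive and has derivative at most one on $[1/2,\infty)$. Hence $J$ is subadditive and, for nonnegative $U,f,F_1,F_2$,

$$U\le f+F_1+F_2\quad\Longrightarrow\quad\Phi(U)\le\Phi(f)+\int F_1\,d\mu+J(F_2).\tag{11}$$

Apply Hölder's inequality, with weights $\eta$, $\gamma-\eta$, and $1-\gamma$, to the functions $\|W\|^{-T-1}$, $R^{\eta/(\gamma-\eta)}f_0$, and $\mathbb I_Ef_0$. By (2), every measurable set $E$ satisfies

$$J(\lambda^{-T}\mathbb I_E)\le CP_0(E)^{1-\gamma}.\tag{12}$$

The next lemma treats a single scale. Put $\Psi(t)=t^{-T}e^{-t^2/8}$.

**Lemma 2.** *Let $B\ge2$ and $r\ge1/B$, and let $S\subset\{\|W\|\le B\}$ be measurable. Let $\mathcal A(r)=\{a:r/2<\|a\|\le r\}$ if $rB\ge2$, and $\mathcal A(r)=\{a:\|a\|\le r\}$ otherwise.*

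*(a) For $0<\varepsilon\le1$, there is a set of at most $\exp\{C(rB)^d\log^{d+2}(e/\varepsilon)\}$ functions with the following property. For each sub-probability measure $G$ on $\mathcal A(r)$, some member $U$ satisfies $U\ge f_G$ on $S$ and $\int_S(U-f_G)\,d\mu\le C\varepsilon$.*

*(b) There is a set of at most $\exp\{C(rB)^d\}$ nonnegative functions, each with integral at most two, with the following property. For each sub-probability measure $G$ on $\{\|a\|>r\}$, some member $F$ satisfies $f_G\le C\Psi(r\lambda)F$ on $S$.*

*Proof.* Partition the unit vectors in $\mathcal A$ into $L\le C(rB)^d$ Borel cells of diameter at most $1/(rB)$. In cell $l$, choose a vector $u_l$ whose first coordinate $u_{l0}$ is at least half of the supremum of that coordinate over the cell. Put $\xi_l=r\|Wu_l\|$ and

$$\bar k_l=k_{ru_l/4}=(2\pi)^{-T/2}(ru_{l0}/4)^Te^{-\xi_l^2/32}.$$

Each $\bar k_l$ is a probability density. On $S$, every $u$ in cell $l$ satisfies

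$$u_0\le2u_{l0},\qquad r\|Wu\|\le\xi_l+1,\qquad r^2\|Wu\|^2\ge\xi_l^2/2-1.\tag{13}$$

We shall round nonnegative $L$-vectors with sum at most one upward to multiples of $1/L$. The rounded vector has sum at most two, and there are at most $\binom{3L}{L}\le8^L$ possible results.

For (b), let $a=\|a\|u$, with $\|a\|>r$ and $u$ in cell $l$. Then

$$\|Wa\|^2/2\ge r^2\|Wu\|^2/4+\|a\|^2\lambda^2/8+r^2\lambda^2/8.$$

Since $\|a\|^Te^{-\|a\|^2\lambda^2/8}\le C\lambda^{-T}$, (13) gives $k_a\le C\Psi(r\lambda)\bar k_l$. Integrate with respect to $G$, and round the masses of the cells upward. The resulting combination of the $\bar k_l$ is the required $F$.

For (a), let $a\in\mathcal A(r)$ have its direction in cell $l$. Then $\|Wa\|^2\ge\xi_l^2/8-1/2$. This follows from (13) if $rB\ge2$, and from $\xi_l\le2$ otherwise. Hence

$$k_a\le Ce^{-\xi_l^2/32}\,\bar k_l.$$

Put $\Lambda=\log(e/\varepsilon)$ and $n_0=\lceil33e^2\Lambda\rceil$. Define $\tilde k_a=0$ where $\xi_l^2>32\Lambda$. Elsewhere, define $\tilde k_a$ by replacing the exponential in (1) with the first $n_0$ terms of its power series. In that region, $\|Wa\|^2/2\le33\Lambda$ and $a_0^T\le Ce^\Lambda\bar k_l$, and the remainder of the series is at most $(33\Lambda)^{n_0}/n_0!\le e^{-2\Lambda}$. Therefore, throughout $S$,

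$$|k_a-\tilde k_a|\le C\varepsilon\bar k_l,\qquad|\tilde k_a|\le C\bar k_l.$$

Within one cell, $\tilde k_a$ is a polynomial in $a$ of degree less than $2n_0$. These functions of $y$ thus span a space of dimension at most $C\Lambda^{d+1}$. Give this space the norm $\sup_S|v|/\bar k_l$, and give the direct sum of the $L$ spaces the sum of these norms.

Let $v_l$ be the integral of $\tilde k_a$ with respect to $G$ over the vectors with direction in cell $l$. Then $(v_l)$ lies in a ball of radius $C$ in the direct sum. By the volume bound for covering numbers, this ball has an $\varepsilon$-net of log-cardinality at most $CL\Lambda^{d+2}$. The nearest net point $(v_l')$ satisfies

$$\Big|f_G-\sum_lv_l'\Big|\le\sum_l\delta_l\bar k_l$$

for some $\delta_l\ge0$ with $\sum_l\delta_l\le C\varepsilon$. Round $(\delta_l)$ upward, on the scale $C\varepsilon$, to obtain $(\delta_l')$. The function $U=\sum_l(v_l'+\delta_l'\bar k_l)$ has the required properties. □

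We now combine the scales.

**Lemma 3.** *Let $\zeta>0$, $0<H\le4$, and $1\le g\le\infty$. There is a nonrandom set $\mathcal U$ of nonnegative functions with*

$$\log|\mathcal U|\le C_\zeta\min\{H^{-d/\alpha},\ g\log(8/H)\}$$

*such that each $G\in\mathcal G_g$ with $h^2(G)\le H$ has a $U\in\mathcal U$ satisfying $f_G\le U$ and $\Phi(U)\le\Phi(f_G)+\zeta H$.*

*Proof.* We first show that $G$ gives little weight to large values of $\|a\|$. Under $k_a$, the vector $Wa$ is standard normal. Hence $\lambda\le\sqrt{2T}/\|a\|$ with probability at least $1/2$. Also, $P_G(E)\le2P_0(E)+2h^2(G)$ for every $E$. By (6),

$$G(\|a\|>r)\le C(H+r^{-\alpha})\quad\text{for all }r>0.\tag{14}$$

Let $0<\varepsilon\le1/4$ be a constant to be chosen, and define $\rho\ge1$ by $\rho^{-\alpha}=\varepsilon H$. Let $j_*$ be the largest integer with $2^{bj_*}\le\rho$. Partition the sample space into

$$S_j=\{2^{j-1}\le\|W\|<2^j\},\quad1\le j\le j_*,\qquad S_\infty=\{\|W\|\ge2^{j_*}\}.$$

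On $S_j$, take $B=2^j$ and the scales $r_{ji}=\rho2^{-bj-i}$, for all integers $i\ge0$ with $r_{ji}B\ge1$. The sets $\mathcal A(r_{ji})$ partition $\{\|a\|\le r_{j0}\}$. Put $w_{ji}=CH2^{\alpha(bj+i)}$. By (14),

$$G(\mathcal A(r_{ji}))\le w_{ji},\qquad G(\|a\|>r_{j0})\le w_{j0}.$$

For the last scale, where $\mathcal A(r_{ji})$ is a half-ball, the first bound holds because $r_{ji}<1$. We build $U$ from three kinds of pieces.

*Components with $\|a\|\le r_{j0}$, on $S_j$.* Divide the restriction of $G$ to $\mathcal A(r_{ji})$ by $w_{ji}$, and apply Lemma 2(a) with accuracy $\varepsilon_{ji}=\varepsilon2^{-(\alpha+1)(bj+i)}$. Multiply the resulting function by $w_{ji}$. The total integrated error is at most $C\sum_{j,i}w_{ji}\varepsilon_{ji}\le C\varepsilon H$. Since $b>1$, the logarithm of the number of choices is at most

$$C\rho^d\sum_{j\ge1}\sum_{i\ge0}2^{-d[(b-1)j+i]}\left[\log(e/\varepsilon)+j+i\right]^{d+2}\le C_\varepsilon\rho^d.$$

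*Components with $\|a\|>r_{j0}$, on $S_j$.* Lemma 2(b) gives the upper function $E_j=Cw_{j0}\Psi(r_{j0}\lambda)F_j\mathbb I_{S_j}$, where $\int F_j\,d\mu\le2$. The logarithm of the number of choices, summed over $j$, is at most $C\rho^d$.

By (6), $P_0(S_j\cap\{\lambda\le\delta\})\le C2^{-qj}\delta^\alpha$. Sum over dyadic ranges of $r_{j0}\lambda$, using $T\eta/(1-\eta)<\alpha$ near zero and the decay of $\Psi$ at infinity. This gives

$$P_0\left[\Psi(r_{j0}\lambda)^{\eta/(1-\eta)}\mathbb I_{S_j}\right]\le C2^{-qj}r_{j0}^{-\alpha}.$$

By Hölder's inequality,

$$J(E_j)\le Cw_{j0}^\eta\left(2^{-qj}r_{j0}^{-\alpha}\right)^{1-\eta}\le C\varepsilon^{1-\eta}H\,2^{-[q(1-\eta)-b\alpha]j}.$$

The sum over $j$ is at most $C\varepsilon^{1-\eta}H$.

*All components, on $S_\infty$.* Use the single function $C\lambda^{-T}$ from (2). Since $2^{j_*}>\rho^{1/b}/2$, we have $P_0(S_\infty)\le C\rho^{-q/b}$. By (12),

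$$J(C\lambda^{-T}\mathbb I_{S_\infty})\le C\rho^{-q(1-\gamma)/b}\le C\rho^{-\alpha}=C\varepsilon H.$$

Let $U$ be the sum of all the pieces, each restricted to its set. Then $U\ge f_G$, and (11) gives $\Phi(U)\le\Phi(f_G)+C\varepsilon^{1-\eta}H$. Choose $\varepsilon$ so that $C\varepsilon^{1-\eta}\le\zeta$. Since $\rho^d=(\varepsilon H)^{-d/\alpha}$, the first cardinality bound follows.

For the second bound, let $g<\infty$ and $0<\tau\le1/2$. Put $S=\{\lambda\ge\tau,\ \|W\|\le1/\tau\}$. Then $\mu(S)\le C\tau^{-T}$ and $P_0(S^c)\le C\tau^\alpha$. On $S$, (1) gives

$$k_a\le C\min\{\tau^{-T},\ \tau^{-T-1}/\|a\|\},\qquad\|\nabla_ak_a\|\le C\tau^{-T-3}.$$

The kernels therefore have a uniform $\tau^{T+1}$-net on $S$ with at most $C\tau^{-C}$ elements. The weight vectors have a $\tau^{2T+1}$-net in $\ell^1$ with at most $(3\tau^{-2T-1})^g$ elements.

Together, these nets give at most $\exp\{Cg\log(1/\tau)\}$ upper functions on $S$, with integrated error at most $C\tau$. Use $C\lambda^{-T}$ outside $S$. By (11) and (12), the increase in $\Phi$ is at most $C(\tau+\tau^{\alpha(1-\gamma)})$. Taking $\tau=c_\zeta H^C$ completes the proof. □

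*Proof of Theorem 2.* Put $\bar f=(f_G+f_0)/2$. Pointwise, $|\sqrt{\bar f}-\sqrt{f_0}|\ge|\sqrt{f_G}-\sqrt{f_0}|/4$. Since $2\eta<1$, Jensen's inequality gives

$$\Phi(f_G)\le\left[1-h^2(\bar f)/2\right]^{2\eta}\le1-\eta h^2(G)/16.$$

We may suppose that $H<2$. Consider the measures $G\in\mathcal G_g$ with $H<h^2(G)\le2H$. Apply Lemma 3 at level $2H$, with $\zeta=\eta/64$. Each such $G$ has an upper function $U\in\mathcal U$ with $\Phi(U)\le1-\eta H/32$.

If $G$ also satisfies the likelihood inequality in (8), concavity of the logarithm gives

$$\sum_s\log\frac{U(Y_s)+f_0(Y_s)}{2f_0(Y_s)}\ge\frac{\ell_n(G)-\ell_n(G_0)}2\ge-\frac{nH}{64}.$$

Fix one such $U$, and apply Markov's inequality and (5) to $v=[(U+f_0)/(2f_0)]^\eta$. The probability that the left side is at least $-nH/64$ is at most

$$e^{\eta NH/64}\,\Phi(U)^N\le e^{-\eta NH/64}.$$

If $H\ge Cr_N(g)$ with $C$ large, then $NH\ge1$ and $\log|\mathcal U|\le\eta NH/128$. The union over these functions therefore has probability at most $e^{-\eta NH/128}$. Summing over the levels $H,2H,4H,\dots$ proves (8). Integrating (8) over $H$, and using $r_N(g)\ge1/N$, proves the risk bound. □

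*Proof of Corollary 1.* Theorem 2 and (9) give consistency. For bounded $\psi$ with $P_0\psi=0$, put $v=e^{t\psi}$ in (5) and expand at $t=0$. Both signs of $t$ are allowed, so the first-order terms agree. The second-order terms then give

$$\mathbb E\Big[n^{-1}\sum_s\psi(Y_s)\Big]^2\le P_0\psi^2/N.$$

Truncation and Fatou's lemma extend this to all centered $\psi\in L^2(P_0)$.

Near $\theta_0$, the first three derivatives of the log-density are bounded by a polynomial in $\|y\|$. Thus the average score at $\theta_0$ is $O_P(N^{-1/2})$. The average Hessian converges in probability to minus the Fisher information, uniformly on shrinking neighborhoods of $\theta_0$. Taylor's theorem finishes the proof, provided that the information is nonsingular.

A null direction would give, for some $x$, an identity $\sum_iR_i(z)k_{a_i}(x,z)=0$. Here each polynomial $R_i$ is the change in the $i$th weight plus a linear combination of the scores of the $i$th component. Exponentials of polynomials with nonconstant pairwise differences are linearly independent over the polynomials, so every $R_i$ vanishes.

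Scores have mean zero, so the changes in the weights vanish. The information of a single autoregression is block diagonal, with blocks $\mathbb E(X^\top X)/\sigma^2$ and $T/(2\sigma^4)$. It is positive definite because $X$ has rank $d$ almost surely. Hence the direction is zero. □

## IV. Proofs of Theorems 3 and 4

The regular vector $x$ is fixed, so we identify $y$ with $z$. Write $B(z,r)$ for a Euclidean ball in $\mathbb R^T$.

Choose a series for which the first $d$ rows of $X$ are invertible, and solve its first $d$ recursion equations for $\beta$. The noiseless path $z_\beta$ has the same first $d$ rows of $X$. By continuity, there is a closed ball $V\subset\mathbb R^d$ on which the smallest singular value of $X(z_\beta)$ is bounded away from zero. By (3),

$$X(z_\beta)(\beta-\beta')=A_{\beta'}(z_\beta-z_{\beta'}),$$

so $\|z_\beta-z_{\beta'}\|\ge c\|\beta-\beta'\|$ on $V$.

Given $M\ge5$ and a small $\sigma$, we can therefore choose $\beta_1,\dots,\beta_L\in V$, with $c_M\sigma^{-d}\le L\le C\sigma^{-d}$, whose paths $z_1,\dots,z_L$ are at least $M\sigma$ apart. Let $k_l$ be the component $(\beta_l,\sigma)$. By (3), with constants that do not depend on $M$,

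$$k_l(z)\le C\sigma^{-T}e^{-c\|z-z_l\|^2/\sigma^2},\qquad k_l\ge c\sigma^{-T}\ \text{ on }B(z_l,\sigma).\tag{15}$$

*Proof of Theorem 3.* We use Assouad's method (cf. Tsybakov, 2009, Ch. 2). Let $B_l=B(z_l,M\sigma/3)$. At most $Cj^T$ centers lie within distance $jM\sigma$ of any point. By (15), we can fix $M$ so large that, for every $l$,

$$\int_{B_l}k_l\ge0.9,\qquad\sum_{l'\ne l}\int_{B_l}k_{l'}\le0.1.$$

Fix a component $k_*$, and put $w=\Gamma\sigma^{\alpha+d}$. Since $\alpha+d\le T$, we can fix $\Gamma$ so large that $\int_{B_l}k_*\le0.1w$ for all $\sigma\le1$. Now take $\sigma=c_1N^{-1/(\alpha+d)}$, with $c_1$ so small that the construction applies, $Lw\le1/2$, and $w\le1/(6N)$. For $\omega\in\{0,1\}^L$, define

$$f_\omega=\Big(1-w\sum_l\omega_l\Big)k_*+w\sum_l\omega_lk_l.$$

We verify (6). Split the exponential in (15) into two equal factors. The first has a bounded sum over $l$, by separation. The second is at most $Ce^{-c\|z\|^2}$, because the centers are bounded and $\sigma\le1$. Hence

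$$w\sum_lk_l\le C\sigma^{\alpha-\nu}e^{-c\|z\|^2}.$$

For $\delta\le\sigma$, Lemma 1 bounds the contribution of these components to (6) by $C\sigma^{\alpha-\nu}\delta^\nu\le C\delta^\alpha$. For $\delta>\sigma$, their contribution is at most $CLw\le C\sigma^\alpha\le C\delta^\alpha$. The contribution of $k_*$ is at most $C\min\{1,\delta^\nu\}\le C\delta^\alpha$. Thus every $f_\omega$ satisfies (6) with a common $K_0$.

Form the sample from $n'=\lceil n/\lfloor\kappa\rfloor\rceil\le3N$ independent series, each repeated at most $\lfloor\kappa\rfloor$ times. Jensen's inequality gives (5). Changing one coordinate of $\omega$ changes the law of the sample by at most $n'w\le1/2$ in total variation. For uniformly distributed $\omega$, every guess of $\omega_l$ is therefore wrong with probability at least $1/4$.

Given $\hat f$, guess that $\omega_l=1$ exactly when $\int_{B_l}\hat f>w/2$. The true mass of $B_l$ is at least $0.9w$ if $\omega_l=1$, and at most $0.2w$ otherwise. A wrong guess thus implies

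$$\int_{B_l}\Big(\sqrt{\hat f}-\sqrt{f_\omega}\Big)^2\ge\Big[\Big(\int_{B_l}\hat f\Big)^{1/2}-\Big(\int_{B_l}f_\omega\Big)^{1/2}\Big]^2\ge cw.$$

The balls are disjoint, so the average risk is at least $cLw\ge cN^{-\alpha/(\alpha+d)}$. □

*Proof of Theorem 4.* The upper bound follows from Proposition 3 and (8), with $\kappa=1$ and $\alpha=\nu$.

For the lower bound, take $M=5$ and $\sigma=(\Gamma n)^{-1/T}$, where $\Gamma\ge1$ is a constant to be chosen. Until it is chosen, the constants do not depend on $\Gamma$. Put

$$E_l=B(z_l,\sigma)\cap\{\lambda>c_1\sigma\}.$$

The balls $B(z_l,\sigma)$ have total volume at least $c\sigma^\nu$. By Lemma 1, the parts removed have total volume at most $C(c_1\sigma)^\nu$. Fix $c_1$ so small that at least half of the $E_l$ retain at least half of the volume of their balls.

The density $f_0$ is bounded below on compact sets, so each of these $E_l$ has probability at least $c/(\Gamma n)$. It therefore contains an observation with probability at least $c/\Gamma$. The indicators of these events are pairwise negatively correlated. By Chebyshev's inequality, with probability tending to one, at least $cL/\Gamma$ of the sets are occupied. Choose one observation $Y^{(l)}$ from each occupied set.

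Let $\hat G$ maximize $\ell_n$ over $\mathcal G_\infty$, and let $\hat f$ be its density. Differentiating from $\hat G$ toward a point mass gives the gradient condition $\sum_sk_a(Y_s)/\hat f(Y_s)\le n$ for every $a$ (Lindsay, 1983). By (15),

$$\hat f(Y^{(l)})\ge k_l(Y^{(l)})/n\ge c\Gamma.\tag{16}$$

To turn this pointwise bound into a bound on mass, we show that, for small $\sigma$, all $z\in E_l$, and all $a\in\mathcal A$,

$$k_a(z)\le C+C\sigma^{-T}\int_{B(z,\sigma)}k_a.\tag{17}$$

Let $\beta$ be the coefficient vector of $a$, and let $v=z-X(z)\beta$ be the residual. If $\beta$ is at distance at least one from $V$, then

$$\|v\|=\|A_{\beta_l}(z-z_l)+X(z)(\beta_l-\beta)\|\ge c,$$

and so $k_a(z)\le C\|v\|^{-T}\le C$.

Otherwise, $\|A_\beta^{-1}\|\le C$. By (3), the map from series to residuals preserves volume, and it sends $B(z,\sigma)$ onto a set containing $B(v,c_2\sigma)$, for a constant $c_2\le c_1$. Moreover, $\|v\|\ge\lambda>c_1\sigma$. Hence $B(v,c_2\sigma)\cap B(0,\|v\|)$ contains a ball of radius $c_2\sigma/2$. On the preimage of this ball, $k_a\ge k_a(z)$. This proves (17).

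Integrate (17) with respect to $\hat G$, and use (16). With $B^{(l)}=B(Y^{(l)},\sigma)$, we obtain

$$P_{\hat G}(B^{(l)})\ge(c\Gamma-C)\sigma^T,\qquad\text{whereas}\qquad P_0(B^{(l)})\le C\sigma^T.$$

Fix $\Gamma$ so large that the first mass exceeds both $\sigma^T$ and four times the second. The balls $B^{(l)}$ are disjoint, so

$$h^2(\hat G)\ge\sum_l\left[P_{\hat G}(B^{(l)})^{1/2}-P_0(B^{(l)})^{1/2}\right]^2\ge\frac{cL\sigma^T}{\Gamma}\ge c_3n^{-\nu/T}.$$

Finally, apply (8) with $H=c_3n^{-\nu/T}/2$ and $g=\lfloor c_4n^{d/T}/\log n\rfloor$, where $c_4$ is so small that $H\ge Cr_n(g)$. With probability tending to one, no $G\in\mathcal G_g$ has both $\ell_n(G)\ge\ell_n(G_0)$ and $h^2(G)>H$. Hence no maximizer belongs to $\mathcal G_g$. □
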